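# A Single-Letter Test for Tightness of the Cut-Set Bound in Diamond Networks with a Regular MAC and Two Binding Bit-Pipes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diamond networks are considered in which a source reaches two relays over bit-pipes, and the relays reach the sink over a discrete memoryless multiple access channel (MAC). Two assumptions are made. First, the MAC is regular: it has full row rank when either input is fixed, and some output letter is possible for all inputs. This holds for almost every MAC whose output alphabet is at least as large as each input alphabet. Second, both bit-pipes are binding: lowering either capacity lowers the cut-set bound. It is shown that the cut-set bound is then the capacity if and only if the single-letter lower bound based on superposition and Marton coding meets it. Unless the relays can carry independent messages at the full bit-pipe rates, this requires the MAC inputs to be independent given the output and their common part. The converse rests on a strengthened Cauchy–Schwarz inequality that is proved with Schatten norms. For a binary MAC with equal bit-pipes, all cases of tightness are found, and the Ozarow-type upper bound of Saeedi Bidokhti and Kramer is shown to be loose on an interval, whatever auxiliary channel is used.

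## I. Introduction

In a diamond network [1], a source sends one message to a sink with the help of two relays. We consider the version in which the relays are fed by bit-pipes and share a MAC. Correlated inputs make better use of the MAC, but correlation uses up bit-pipe capacity. The cut-set bound ignores this cost. We ask when it can nevertheless be achieved.

Traskov and Kramer [2] gave a multi-letter capacity formula and a lower bound based on Marton coding. Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4] added a common message. They also derived upper bounds from a degraded copy of the output, following Ozarow [5]. The upper bound of [4] holds for every discrete memoryless MAC. It gives the capacity for the binary adder MAC and for a range of Gaussian networks. The method was later applied to more relays [6], conferencing relays [7] and wired helpers [8]. On whole ranges of parameters, however, the bound of [4] equals the cut-set bound while the lower bound is smaller. These bounds do not tell whether a better code could close the gap.

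We answer this question for regular MACs when both bit-pipes are binding. *If any sequence of codes achieves the cut-set bound, then the single-letter scheme of [3], [4] does.* We also give an explicit test. For a symmetric network with a regular MAC, the test covers every bit-pipe capacity up to the point where the cut-set bound reaches the full-cooperation capacity.

Several improvements of the cut-set bound are known for relays that observe the source through noise [9]–[12]. They exploit that noise, which is absent here. Our converse keeps the degraded output of [3]–[5] and adds two tools. The first is reverse hypercontractivity [14], whose use in converses is due to [13]; see also [10]. The second is an inequality for pairs of correlated codebooks. Its proof uses Hirschman's three-lines theorem [17] and a two-point reduction in the spirit of the analyticity theorems for symmetric Markov semigroups [15], [16].

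Section II describes the model and the known bounds. Section III gives the test. Section IV proves the converse, in a form that also yields a necessary condition for more than two relays. Section V treats a binary MAC. Technical proofs are in the appendices.

## II. Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. The indicator of a set $\mathcal G$ is $1_{\mathcal G}$. The Euclidean norm is $|\cdot|$, and $\|\mathbf M\|_q$ is the $\ell_q$ norm of the singular values of a matrix $\mathbf M$. The *average pmf* of a random sequence $X^n$ is $\frac1n\sum_i p_{X_i}$.

The support of a pmf $p(x_1,x_2)$ is a bipartite graph. The *common part* $K$ of $X_1$ and $X_2$ is the connected component that contains $(X_1,X_2)$ [18]. It is a function of $X_1$ and also of $X_2$. If $X_1,X_2$ are functions of $X$, then for any $Y$ and $J$ the chain rule gives

$$
\begin{aligned}
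&I(X;Y|KJ)+I(X;Y|X_1X_2J)-I(X;Y|X_1J)-I(X;Y|X_2J)\\
&\qquad=I(X_1;X_2|KJ)-I(X_1;X_2|KJY).
\end{aligned}\tag{1}
$$

### B. Model

The source maps a uniform message $W$ of $nR$ nats to $V_1,V_2$ with $H(V_k)\le nC_k$, where $C_1,C_2>0$. Relay $k$ maps $V_k$ to $X_k^n$. We write $X=(X_1,X_2)$. The sink observes the output $Y^n$ of a memoryless MAC $w(y|x_1,x_2)$ and estimates $W$. The capacity $C^\diamond$ is the supremum of the rates for which the error probability can be made to vanish.

We call the MAC **regular** if the following hold.

- **(A1)** For $k=1,2$ and each value of $x_k$, the pmfs $w(\cdot|x)$ of the inputs $x$ with that value of $x_k$ are linearly independent.
- **(A2)** There is a letter $y_0$ with $w(y_0|x)>0$ for all $x$.

If $|\mathcal Y|\ge\max(|\mathcal X_1|,|\mathcal X_2|)$, the regular MACs form an open set of full measure.

### C. Known bounds

We have $C^{\rm low}\le C^\diamond\le C^{\rm aux}\le C^{\rm cut}$. Here

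$$
C^{\rm cut}=\max_{p(x)}\min\{C_1+C_2,\ C_1+I(X_2;Y|X_1),\ C_2+I(X_1;Y|X_2),\ I(X;Y)\}\tag{2}
$$

is the cut-set bound. The lower bound of [4, Theorem 1], also found in [3], is

$$
C^{\rm low}=\max_{p(u,x)}\min\left\{\begin{array}{l}
C_1+C_2-I(X_1;X_2|U),\\
C_1+I(X_2;Y|X_1U),\\
C_2+I(X_1;Y|X_2U),\\
\frac12\big(C_1+C_2+I(X;Y|U)-I(X_1;X_2|U)\big),\\
I(X;Y)\end{array}\right\}.\tag{3}
$$

The upper bound of [4, Theorem 3] is

$$
C^{\rm aux}=\max_{p(x)}\min_{p(j|y)}\max_{p(q|x)}\min\left\{\begin{array}{l}
C_1+C_2,\quad I(X;Y|Q),\\
C_1+I(X_2;Y|X_1Q),\quad C_2+I(X_1;Y|X_2Q),\\
C_1+C_2-I(X_1;X_2|Q)+I(X_1;X_2|JQ)\end{array}\right\}.\tag{4}
$$

Bit-pipe $k$ is **binding** if every decrease of $C_k$, with the other capacity fixed, strictly decreases $C^{\rm cut}$.

## III. A Test for Tightness

**Theorem 1.** *Suppose that the MAC is regular and both bit-pipes are binding. Let $R=C^{\rm cut}$. The following are equivalent.*

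*(a) $C^\diamond=R$.*

*(b) $C^{\rm low}=R$.*

*(c) Either $R=C_1+C_2$ and $(C_1,C_2)$ lies in the capacity region of the MAC with independent messages, or $R<C_1+C_2$ and some pmf $p(x_1,x_2)$, with common part $K$, satisfies*

$$R=C_1+I(X_2;Y|X_1)=C_2+I(X_1;Y|X_2),\tag{5}$$

$$I(X;Y|K)\le R\le I(X;Y),\tag{6}$$

$$I(X_1;X_2|YK)=0.\tag{7}$$

*Remark 1.* Let $C_1=C_2=C$ and $w(y|x_1,x_2)=w(y|x_2,x_1)$. Let $C_0$ be the least $C$ with $C^{\rm cut}=\max_p I(X;Y)$. Then both bit-pipes are binding for $0<C\le C_0$. Indeed, the terms of (2) are concave in $p$, so $C^{\rm cut}$ is concave and symmetric in $(C_1,C_2)$. It therefore increases strictly along the diagonal up to $C_0$. For $C'<C$ we get

$$C^{\rm cut}(C',C)\le C^{\rm cut}\big(\tfrac{C+C'}2,\tfrac{C+C'}2\big)<C^{\rm cut}(C,C).$$

*Remark 2.* For the Gaussian MAC, independence given $Y$ defines the threshold correlation at which the auxiliary output of [3], [4] stops helping. Theorem 1 shows that for regular discrete MACs the corresponding condition (7) is a constraint on all codes.

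*Proof of Theorem 1.* Clearly (b) implies (a).

Suppose that (c) holds. In the first case, let $U$ in (3) be the time-sharing variable of the MAC capacity region. All five terms are then at least $C_1+C_2$. In the second case, let $U=K$. From (1) with constant $J$, and from (5) and (7), we obtain

$$C_1+C_2-I(X_1;X_2|K)=2R-I(X;Y|K).$$

The middle three terms of (3) therefore equal $R$. The other two are at least $R$ by (6). Thus (b) holds.

Suppose that (a) holds. Take codes whose lengths grow, whose rates tend to $R$ and whose error probabilities vanish. Along a subsequence, their average input pmfs converge to some $p$. Fano's inequality gives $H(X^n|Y^n)=o(n)$ and

$$nR=I(X^n;Y^n)+o(n)\le nC_k+I(X^n;Y^n|X_k^n)+o(n),\qquad k=1,2.\tag{8}$$

The usual single-letterization shows that all four terms of (2), evaluated at $p$, are at least $R$.

The case $R=C_1+C_2$ follows from a standard wringing argument; see Appendix C. So let $R<C_1+C_2$. If $C_1+I(X_2;Y|X_1)>R$, then $C_1$ could be lowered slightly with all four terms remaining at least $R$. This is excluded because bit-pipe 1 is binding. The same argument applies to bit-pipe 2, so (5) holds. By (5) and (8), the codes satisfy the hypotheses of Theorem 2 below. That theorem gives (7) and the left inequality of (6). ∎

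For most channels the test takes a simpler form.

**Corollary 1.** *Fix alphabets with $|\mathcal Y|\ge\max(|\mathcal X_1|,|\mathcal X_2|,2)$. For almost every MAC the following holds whenever both bit-pipes are binding. If the cut-set bound is achievable, then it is achieved in (3) with $I(X_1;X_2|U)=0$, that is, without Marton coding.*

*Proof.* We may assume that $w$ is positive and regular, and we need only treat the second case of (c). By (7), every component of the support of $p$ is a complete bipartite graph. If one contains a rectangle $\{u,u'\}\times\{v,v'\}$, then (7) forces

$$\frac{w(y|u,v)\,w(y|u',v')}{w(y|u,v')\,w(y|u',v)}$$

to be the same for all $y$. This is a nontrivial polynomial condition on $w$. Outside a null set, every component is therefore a star. Given $K$, one of the two inputs is then constant, so $I(X_1;X_2|K)=0$. ∎

## IV. A Converse for Two Tight Cuts

In this section $w(y|x)$ is any discrete memoryless channel, and $X_1,X_2$ are fixed functions of its input $X$. They need not determine $X$. Conditions (A1) and (A2) read as before.

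**Theorem 2.** *Assume (A1) and (A2). Consider a sequence of random inputs $X^n$ whose average pmfs tend to $p$. Suppose that*

$$H(X^n|Y^n)=o(n),\qquad I(X^n;Y^n|X_k^n)\ge nI(X;Y|X_k)-o(n),\quad k=1,2,\tag{9}$$

*where single-letter quantities are evaluated at $p$. Then*

$$I(X_1;X_2|YK)=0\qquad\text{and}\qquad I(X^n;Y^n)\ge nI(X;Y|K)-o(n).$$

*Remark 3.* With any number of relays, a set $\mathcal S$ of relays defines the cut $\sum_{k\in\mathcal S}C_k+I(X;Y|X_{\mathcal S})$. Suppose that all pmfs $w(\cdot|x)$ are linearly independent and that (A2) holds. Theorem 2 and the analogue of (8) then give a necessary condition for the cut-set bound to be the capacity. For some maximizing pmf, and for every two cuts $\mathcal S,\mathcal S'$ that attain the minimum, $X_{\mathcal S}$ and $X_{\mathcal S'}$ must be independent given $Y$ and their common part.

The proof of Theorem 2 uses two lemmas, which are proved in Appendices A and B.

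**Lemma 1.** *For each $\lambda\in(0,1)$ there is a constant $d(\lambda)>0$ with the following property. Let $X$ be a random variable on a finite set, and let $X_1,X_2$ be functions of $X$. Let $a=a(X_1)$ and $b=b(X_2)$ be real vectors of the same dimension. Let $t>0$ and $\kappa\ge1$, and let $\mathcal G$ be a set of at most $e^{\kappa t}$ values of $X$ on which $|a|^2,|b|^2\le t$. Define*

$$
\begin{aligned}
Z&=\mathbb E\big[1_{\mathcal G}(X)\,e^{\langle a,b\rangle/\lambda}\big],\\
Z_1&=\mathbb E_1\big[1_{\mathcal G}(X)1_{\mathcal G}(X')\,e^{\langle b,b'\rangle/\lambda^2}\big],\\
Z_2&=\mathbb E_2\big[1_{\mathcal G}(X)1_{\mathcal G}(X')\,e^{\langle a,a'\rangle/\lambda^2}\big].
\end{aligned}
$$

*Under $\mathbb E_k$, the variable $X'$ is a conditionally independent copy of $X$ given $X_k$, and $a',b'$ are its vectors. Then*

$$Z\le \exp\Big(\big(\tfrac12-d(\lambda)e^{-4\kappa}\big)t\Big)\,(Z_1Z_2)^{1/4}.\tag{10}$$

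With $d(\lambda)=0$, inequality (10) follows from the Cauchy–Schwarz inequality. The point is the gain, which depends on the size of $\mathcal G$ but not on the dimension of the vectors.

**Lemma 2.** *Let $Q=\prod_iQ_i$ and $P_x=\prod_iP_{x,i}$ be product pmfs with $P_{x,i}\le\Lambda Q_i$ for all $x,i$. Let $X$ be a random index on a finite set, let $X'$ be an independent copy, and put $D=D(\mathbb E P_X\|Q)$. Let $u_i$ be functions with mean zero and variance at most one under $Q_i$. Let $m_i(x)$ be the mean of $u_i$ under $P_{x,i}$. Then for every $\xi>0$ there is a set $\mathcal S$ with $\Pr(X\notin\mathcal S)\le2(D+1)/\xi$ and*

$$\mathbb E\Big[1_{\mathcal S}(X)1_{\mathcal S}(X')\prod_i\Big(1+\frac{m_i(X)m_i(X')}{16\Lambda^2}\Big)\Big]\le4e^{\xi}.$$

The idea is to reveal a copy of $Y^n$ that is corrupted in a small fraction $\tau$ of the positions. Only $e^{O(\tau n)}$ codewords then remain likely. If the inputs are still correlated, the two tight cuts make $Z$, $Z_1$ and $Z_2$ nearly as extreme as the Cauchy–Schwarz inequality allows. Lemma 1 rules this out for so few codewords.

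*Proof of Theorem 2.*

*a) Preparation.* Replace each letter of $X^n$ that lies outside the support of $p$ by a fixed letter of the support. On average this changes $o(n)$ input letters and, under the obvious coupling, $o(n)$ output letters. By Fano's inequality, all entropies change by $o(n)$. We may thus assume that all input letters lie in the support of $p$, and we discard the other letters.

Fix a small $\tau>0$. Independently for each $i$, set $J_i=y_0$ with probability $\tau$ and $J_i=Y_i$ otherwise. The constants $c_0,c_1,c_2$, and those implied by $O(\cdot)$, will depend on neither $n$ nor $\tau$. We let $n\to\infty$ first.

By (9) and the convergence of the average pmfs,

$$\mathbb E\,D\Big(P_{Y^n|X_k^n}\,\Big\|\prod_ip(y_i|X_{ki})\Big)=nH(Y|X_k)-H(Y^n|X_k^n)+o(n)=o(n).\tag{11}$$

Attaching $J^n$ to both laws does not change this divergence. The chain rule then gives

$$\mathbb E\,D\Big(P_{Y^n|X_k^nJ^n}\,\Big\|\prod_ip(y_i|X_{ki},J_i)\Big)=o(n).\tag{12}$$

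We also have

$$H(X^n|J^n)\overset{(a)}{\le}nI(X;Y|J)+o(n)\overset{(b)}{\le}n\tau\sum_yp(y)D(p_{X|Y=y}\|p_{X|Y=y_0})+o(n).\tag{13}$$

Step (a) uses (9) and the fact that the channels are memoryless. Step (b) uses $p_{X|Y=j}$ as a reference pmf for $X$ when $J=j$. The sum is finite by (A2), so $H(X^n|J^n)=O(\tau n)$.

*b) Two correlated vectors.* Let $\mu=p_{X|Y=y_0}$. By (A2), $\mu$ has the same support as $p$, and hence the same common part. We first prove that

$$I(X_1;X_2|K,Y=y_0)=0.\tag{14}$$

Suppose not. The map $g(X_2)\mapsto\mathbb E_\mu[g|X_1]$ is a contraction in $L^2(\mu)$. It preserves the norm exactly for the functions of $K$. It does not vanish on their orthogonal complement, because (14) fails. It therefore has a singular value $\lambda\in(0,1)$. Choose $f(x_1)$ and $g(x_2)$ with

$$\mathbb E_\mu f^2=\mathbb E_\mu g^2=1,\qquad\mathbb E_\mu[g|X_1]=\lambda f,\qquad\mathbb E_\mu[f|X_2]=\lambda g.$$

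Put $G(x)=g(x_2)-\lambda f(x_1)$. By (A1) there is a function $c(y,x_1)$ with

$$\sum_yc(y,x_1)\,w(y|x)=G(x)\,w(y_0|x)\quad\text{for all }x.\tag{15}$$

Averaging over $p(x|x_1)$ and using $\mathbb E_\mu[G|X_1]=0$ gives

$$\sum_yc(y,x_1)\,p(y|x_1)=0.\tag{16}$$

Let $\mathcal E=\{i:J_i=y_0\}$, and define

$$a=\lambda\sqrt s\,\big(f(X_{1i})\big)_{i\in\mathcal E},\qquad b=\lambda\sqrt s\,\big(g(X_{2i})\big)_{i\in\mathcal E}.$$

Here $s$ is a constant multiple of $\tau$ that is chosen in the next step. We write $G_i=g(X_{2i})-\lambda f(X_{1i})$.

*c) Second moments.* Condition on $(X_1^n,J^n)$. Outside $\mathcal E$ we have $Y_i=J_i$. On $\mathcal E$ we apply Lemma 2 with index $X^n$ and

$$P_{x^n,i}=p(\,\cdot\,|x_i,J=y_0),\qquad Q_i=p(\,\cdot\,|x_{1i},J=y_0),$$

where $x_i$ is the $i$-th letter of $x^n$. Each $Q_i$ is a mixture of the possible $P_{x^n,i}$ with weights at least $\min_xp(x)w(y_0|x)$. We take $\Lambda$ to be the reciprocal of this minimum.

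Let $v(y)=c(y,x_1)/\Pr(J=y_0|Y=y)$. The denominator is $1$ for $y=y_0$ and $\tau$ otherwise. Given $X_1=x_1$ and $J=y_0$, the function $v$ has mean zero by (16), and its variance is at most $c_2/\tau$. By (15),

$$\mathbb E[v(Y)|X=x,J=y_0]=\frac{G(x)\,w(y_0|x)}{\Pr(J=y_0|X=x)}=G(x)+O(\tau).$$

We use $u_i=\sqrt{\tau/c_2}\,v$ and $\xi=\tau^2n$ in Lemma 2, and we set $s=\tau/(16\Lambda^2c_2)$. Each factor of the product in the lemma is then $\exp(sG_iG_i'+O(\tau^2))$. For each value of $(X_1^n,J^n)$ we obtain a set $\mathcal S_1$ such that

$$\mathbb E_1\Big[1_{\mathcal S_1}(X^n)1_{\mathcal S_1}(X'^n)\exp\Big(s\sum_{i\in\mathcal E}G_iG_i'\Big)\,\Big|\,X_1^n,J^n\Big]\le e^{O(\tau^2n)}.\tag{17}$$

By (12), $\Pr(X^n\in\mathcal S_1)\to1$.

Exchanging the roles of $(X_1,f)$ and $(X_2,g)$ gives sets $\mathcal S_2$ with the corresponding properties. We take $c_2$ large enough to serve in both cases.

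*d) Typical values.* Consider the sum $\sum_if(X_{1i})c(Y_i,X_{1i})$. Under the reference law in (11), given $X_1^n$, its terms are bounded and independent, and they are centered by (16). Deviations of order $n$ thus have exponentially small probability under that law. By (11), the sum is $o(n)$ in probability under the true law.

Given $X^n$, this sum and $\sum_if(X_{1i})G_i1\{Y_i=y_0\}$ are both sums of bounded independent terms. They have the same conditional mean by (15). So the second sum is also $o(n)$ in probability. Moreover, $J^n$ and $Y^n$ differ in at most $2\tau n$ positions with probability tending to one. With probability tending to one, we therefore have

$$\langle a,b\rangle-\lambda|a|^2=O(\tau^2n),\qquad\langle a,b\rangle-\lambda|b|^2=O(\tau^2n),\tag{18}$$

where the second relation follows by symmetry.

The quantity $\frac1n\sum_{i\in\mathcal E}f(X_{1i})^2$ is bounded, and its mean is at least $p(y_0)-o(1)$. Hence there are $c_0,\beta>0$, independent of $\tau$, such that for large $n$

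$$\Pr\big(|a|^2\ge c_0\tau n\big)\ge\beta.\tag{19}$$

By (13) and Markov's inequality, there is a $c_1$ with

$$\Pr\big(P(X^n|J^n)\ge e^{-c_1\tau n}\big)\ge1-\beta/2.\tag{20}$$

*e) Proof of (14).* For large $n$, the event $X^n\in\mathcal S_1\cap\mathcal S_2$ and the events in (18)–(20) occur together with probability at least $\beta/4$. Fix a value of $J^n$ for which this remains true conditionally.

The quantity $\max(|a|^2,|b|^2)$ depends only on the type of $X^n$ on $\mathcal E$, so it takes polynomially many values. Choose the most likely value $t$ within the above events, and let $\mathcal G$ be the resulting set of sequences. Then $\mathcal G$ has conditional probability $e^{-o(n)}$, and

$$t\ge c_0\tau n,\qquad|\mathcal G|\le e^{c_1\tau n}\le e^{\kappa t},\qquad\text{where }\kappa=\max(1,c_1/c_0).$$

Note that $\kappa$ does not depend on $\tau$.

We apply Lemma 1 to the conditional law of $X^n$. By (18), each of $|a|^2$, $|b|^2$ and $\langle a,b\rangle/\lambda$ equals $t+O(\tau^2n)$ on $\mathcal G$. This gives $Z\ge e^{t-O(\tau^2n)}$. Two sequences with the same $X_1^n$ satisfy

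$$\frac{\langle b,b'\rangle}{\lambda^2}=\frac{\langle a,b\rangle+\langle a,b'\rangle}{\lambda}-|a|^2+s\sum_{i\in\mathcal E}G_iG_i'.$$

So (17) gives $Z_1\le e^{t+O(\tau^2n)}$, and the same bound holds for $Z_2$. Inserting these estimates in (10), we obtain

$$d(\lambda)e^{-4\kappa}c_0\,\tau n\le O(\tau^2n).$$

This is false for small $\tau$, which proves (14).

*f) The other output letters.* The inequality $I(X_1^n;X_2^n|K^nJ^n)\ge0$ can be written as

$$H(X^n|X_1^nJ^n)+H(X^n|X_2^nJ^n)\le H(X^n|K^nJ^n)+H(X^n|X_1^nX_2^nJ^n).$$

By (12), the terms on the left satisfy

$$H(X^n|X_k^nJ^n)\ge I(X^n;Y^n|X_k^nJ^n)=nI(X;Y|X_kJ)-o(n).$$

As in step (a) of (13), the right side is at most $nI(X;Y|KJ)+nI(X;Y|X_1X_2J)+o(n)$. Therefore

$$
\begin{aligned}
I(X_1;X_2|KY)&\overset{(a)}{\le}I(X_1;X_2|KJ)\\
&\overset{(b)}{=}(1-\tau)I(X_1;X_2|KY)+\Pr(J=y_0)\,I(X_1;X_2|K,J=y_0)\\
&\overset{(c)}{\le}(1-\tau)I(X_1;X_2|KY)+D(p_{X|J=y_0}\|\mu).
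\end{aligned}
$$

Step (a) uses (1) and the Markov chain $X-Y-J$. Step (b) uses (14). Step (c) holds because, by (14), $X_1$ and $X_2$ are independent given $K$ under $\mu$. The pmfs $p_{X|J=y_0}$ and $\mu$ have the same support and differ by $O(\tau)$, so their divergence is $O(\tau^2)$. Dividing by $\tau$ and letting $\tau\to0$ gives $I(X_1;X_2|KY)=0$.

*g) The bound on $I(X^n;Y^n)$.* Let $T$ be uniform on $\{1,\dots,n\}$, let $Q=(T,Y^{T-1})$, and let $(X,Y)$ be the letters at time $T$. Then

$$I(X^n;Y^n)=nI(X;Y|Q),\qquad I(X^n;Y^n|X_k^n)\le nI(X;Y|X_kQ).$$

By Carathéodory's theorem, we may bound $|\mathcal Q|$ while preserving the pmf of $X$ and these three single-letter terms. Consider any limit point of the joint pmfs. It satisfies $Q-X-Y$, and (9) gives $I(Q;Y|X_k)=0$ for $k=1,2$. By (A1), we then have $Q-X_k-X$ for both $k$. So $p(q|x)$ depends on $x$ only through $x_1$, and also only through $x_2$. It is therefore a function of $K$. We conclude that

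$$I(X;Y|Q)\ge I(X;Y|QK)=I(X;Y|K).\qquad∎$$

## V. A Binary MAC

Let the inputs and the output take values in $\{-1,1\}$, and let

$$w(y|x_1,x_2)=\frac12\Big(1+\varepsilon y\,\frac{x_1+x_2}2\Big),\qquad0<\varepsilon<1.$$

The sink sees a randomly chosen one of the two inputs through a binary symmetric channel. This MAC is regular. With $h$ the binary entropy function, define

$$\psi(m)=\log2-h\Big(\frac{1+m}2\Big)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad\alpha^*=\frac1{1+\sqrt{1-\varepsilon^2}}.$$

**Theorem 3.** *For this MAC with $C_1=C_2=C$, the cut-set bound is the capacity if and only if*

$$C\le\psi(\varepsilon)/4,\qquad C=\psi(\varepsilon\alpha^*),\qquad\text{or}\qquad C\ge\psi(\varepsilon).$$

*For $\psi(\varepsilon\alpha^*)<C<\psi(\varepsilon)$ we have $C^\diamond<C^{\rm aux}=C^{\rm cut}$.*

*Remark 4.* For $\varepsilon=0.8$, the three values are about $0.133$, $0.189$ and $0.531$ bits. Between the last two, no auxiliary channel in (4) detects that the cut-set bound is loose.

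*Proof.* For any input pmf, let $\alpha=\Pr(X_1=X_2)$. Then $H(Y|X)=\log2-\alpha\psi(\varepsilon)$, and the product $X_k\cdot Y$ has mean $\varepsilon\alpha$. Hence

$$I(X;Y)\le\alpha\psi(\varepsilon),\qquad I(X;Y|X_k)\le\alpha\psi(\varepsilon)-\psi(\varepsilon\alpha).\tag{21}$$

Equality holds for the doubly symmetric pmf. Therefore

$$C^{\rm cut}=\max_{0\le\alpha\le1}\min\{2C,\ C+\alpha\psi(\varepsilon)-\psi(\varepsilon\alpha),\ \alpha\psi(\varepsilon)\}.\tag{22}$$

We first evaluate (2) and (4) for $C=\psi(\varepsilon\alpha)$ with $\alpha^*\le\alpha<1$. Let $p$ be the doubly symmetric pmf with this $\alpha$. Given any degraded output $J$, the posterior has the form $p(x)(1+m(x_1+x_2)/2)$ with $|m|\le\varepsilon$. Given $Y$, we have $|m|=\varepsilon$. The mutual information of the inputs under this posterior is

$$\iota(m)=\iota(0)-2\psi(\alpha m)+\alpha\psi(m).$$

We have $\psi'=\operatorname{artanh}$ and $\operatorname{artanh}m=2\operatorname{artanh}\big(m/(1+\sqrt{1-m^2})\big)$. Since $\alpha\ge\alpha^*$, the function $\iota$ is nonincreasing on $[0,\varepsilon]$. For every $J$ we thus have

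$$2C\ge2C-I(X_1;X_2)+I(X_1;X_2|J)\ge2C-\iota(0)+\iota(\varepsilon)=\alpha\psi(\varepsilon).\tag{23}$$

The middle term of (22) is concave in the maximization variable. Its derivative at $\alpha^*$ is $\psi(\varepsilon)-\frac\varepsilon2\operatorname{artanh}\varepsilon$, which is negative by a comparison of power series. The last two terms of (22) cross at our $\alpha$, so $C^{\rm cut}=\alpha\psi(\varepsilon)$. Taking $Q$ constant in (4) and using (23) gives $C^{\rm aux}=C^{\rm cut}$.

We next show tightness in the three listed cases. Independent inputs with means $m_1,m_2$ give

$$I(X;Y)=\tfrac12(1+m_1m_2)\psi(\varepsilon)-\psi\big(\varepsilon\tfrac{m_1+m_2}2\big)\le\tfrac12\psi(\varepsilon),$$

because $m^2/2\le\psi(m)\le m^2$. Equality holds for uniform inputs. So $(C,C)$ lies in the MAC capacity region exactly when $C\le\psi(\varepsilon)/4$. For $C\ge\psi(\varepsilon)$, full cooperation achieves the cut-set bound. For $C=\psi(\varepsilon\alpha^*)$, the doubly symmetric pmf satisfies (5)–(7), since independence given $Y$ means that

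$$\alpha^2(1-\varepsilon^2)=(1-\alpha)^2.\tag{24}$$

Finally, suppose that $\psi(\varepsilon)/4<C<\psi(\varepsilon)$ and that the cut-set bound $R$ is achievable. By Remark 1 and Theorem 1, $R<2C$ and some $p$ satisfies (5)–(7).

If $p$ does not have full support, then (7) forces one input to be a function of the other. Then (5) gives $R=C$. But (22) with $\alpha$ close to one gives $R>C$. So $p$ has full support, $K$ is constant, and $R=I(X;Y)$ by (6).

The second inequality of (21) must be an equality for both $k$. Otherwise a slightly larger $\alpha$ in (22) would give a value above $R$. Equality means that $\Pr(X_1=X_2|X_k)=\alpha$ for both $k$, so $p$ is doubly symmetric. Now (24) gives $\alpha=\alpha^*$, and (5) gives $C=\psi(\varepsilon\alpha^*)$. ∎

## VI. Conclusion

For regular MACs with two binding bit-pipes, we found a single-letter test that decides whether the cut-set bound is the capacity. In this setting, multi-letter coding never achieves the cut-set bound unless the single-letter scheme does. The converse also shows that the upper bound (4) is not the capacity in general, even for binary alphabets.

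We have not determined the capacity when the test fails. The gap that the proof provides is very small, and we have not evaluated it. The test does not cover irregular MACs, such as the noiseless adder, or networks with a bit-pipe that is not binding.

## Appendix A: Proof of Lemma 1

Discard the values of $X$ that have probability zero. We may assume that $\mathcal G$ is not empty. Below, $x_1$ and $x_2$ range over the values that $X_1$ and $X_2$ take on $\mathcal G$, and $\pi_k$ is the pmf of $X_k$. For complex $\omega$, define the matrices

$$\mathbf T(x_1,x_2)=\frac{\Pr(X_1=x_1,X_2=x_2,X\in\mathcal G)}{\sqrt{\pi_1(x_1)\pi_2(x_2)}},\qquad\mathbf E_\omega(x_1,x_2)=\sqrt{\pi_1(x_1)\pi_2(x_2)}\,e^{\omega\langle a(x_1),b(x_2)\rangle}.$$

Let $\mathbf A_j$ have the rows $\sqrt{\pi_1(x_1)}\,a(x_1)^{\otimes j}$, and let $\mathbf B_j$ have the rows $\sqrt{\pi_2(x_2)}\,b(x_2)^{\otimes j}$. Then

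$$\mathbf E_\omega=\sum_{j\ge0}\frac{\omega^j}{j!}\mathbf A_j\mathbf B_j^{\mathsf T}.\tag{25}$$

Since $\|\mathbf A_j\|_2^2,\|\mathbf B_j\|_2^2\le t^j$, we have $\|\mathbf E_\omega\|_1\le e^t$ for $|\omega|=1$.

*a) A better bound away from the real axis.* We claim that

$$\|\mathbf E_\omega\|_1\le\exp\big((1-e^{-4\kappa}/16)\,t\big)\qquad\text{if }|\omega|=1\text{ and }|\operatorname{Im}\omega|\ge\tfrac12.\tag{26}$$

Put $\eta=e^{-4\kappa}/(16\kappa)$ and $q=1/(1-\eta)$, and let

$$\gamma=\sup_{0\le r\le1}\frac{|\omega r^\eta+\bar\omega r^{1-\eta}|}{1+r}.$$

We first show that $\gamma\le1-2\kappa\eta$. Note that $r^\eta+r^{1-\eta}=1+r-(1-r^\eta)(1-r^{1-\eta})$.

- Let $r\ge e^{-4\kappa}$. The squared numerator is $(r^\eta+r^{1-\eta})^2-4r(\operatorname{Im}\omega)^2\le(1+r)^2-r$. So the ratio is at most $1-r/8\le1-2\kappa\eta$.
- Let $r<e^{-4\kappa}$. Then $1-r^\eta\ge1-e^{-4\kappa\eta}\ge3\kappa\eta$ and $(1-r^{1-\eta})/(1+r)\ge2/3$. By the triangle inequality, the ratio is again at most $1-2\kappa\eta$.

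Now consider square matrices indexed by the disjoint union of the values $x_1$ and $x_2$. Attach to each index its vector $a/\sqrt t$ or $b/\sqrt t$. Let $\mathbf D_\nu$ be the real diagonal matrix of the $\nu$-th coordinates of these vectors. Then $\sum_\nu\mathbf D_\nu^2\preceq\mathbf I$.

For $0\le s\le t$, let $\mathbf M_s$ have the $(x_1,x_2)$ block $\mathbf E_{\omega s/t}$ and zeros elsewhere. Then $\|\mathbf M_0\|_q\le1$, because $\mathbf M_0$ has rank one and Frobenius norm at most one. Also

$$\frac{d}{ds}\mathbf M_s=\omega\sum_\nu\mathbf D_\nu\mathbf M_s\mathbf D_\nu.$$

Fix $s$ and take a singular value decomposition $\mathbf M_s=\mathbf U\boldsymbol\Sigma\mathbf V^*$. Since $q>1$, the function $\|\cdot\|_q^q$ is differentiable, with differential $q\operatorname{Re}\operatorname{tr}(\mathbf V\boldsymbol\Sigma^{q-1}\mathbf U^*\,d\mathbf M)$. Put

$$p_k=\frac{\Sigma_{kk}^q}{\|\mathbf M_s\|_q^q},\qquad\zeta_{kl}=\sum_\nu(\mathbf U^*\mathbf D_\nu\mathbf U)_{kl}(\mathbf V^*\mathbf D_\nu\mathbf V)_{lk}.$$

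The matrices in the sum are Hermitian, so $\zeta_{lk}=\bar\zeta_{kl}$. The Cauchy–Schwarz inequality and $\sum_\nu\mathbf D_\nu^2\preceq\mathbf I$ give $\sum_l|\zeta_{kl}|\le1$. Therefore

$$
\begin{aligned}
\frac d{ds}\log\|\mathbf M_s\|_q&=\operatorname{Re}\sum_{k,l}\omega\,p_k^\eta p_l^{1-\eta}\zeta_{kl}\\
&=\frac12\operatorname{Re}\sum_{k,l}\big(\omega\,p_k^\eta p_l^{1-\eta}+\bar\omega\,p_k^{1-\eta}p_l^\eta\big)\zeta_{kl}\\
&\le\frac\gamma2\sum_{k,l}(p_k+p_l)|\zeta_{kl}|\le\gamma.
\end{aligned}
$$

So $\|\mathbf E_\omega\|_q\le e^{\gamma t}$. The rank of $\mathbf E_\omega$ is at most $|\mathcal G|\le e^{\kappa t}$. Hölder's inequality now gives

$$\|\mathbf E_\omega\|_1\le e^{\kappa\eta t}\|\mathbf E_\omega\|_q\le e^{(1-\kappa\eta)t},$$

which is (26).

*b) Interpolation.* Take a real singular value decomposition $\mathbf T=\sum_k\sigma_ku_kv_k^{\mathsf T}$ with all $\sigma_k>0$. Define

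$$F(z)=\sum_k\sigma_k^z\,u_k^{\mathsf T}\mathbf E_{\lambda^{-z}}v_k.$$

The function $F$ is entire, it is bounded on the strip $0\le\operatorname{Re}z\le2$, and $F(1)=Z$.

On the line $\operatorname{Re}z=0$, the matrix $\sum_k\sigma_k^zv_ku_k^{\mathsf T}$ has operator norm one. Hence $|F(z)|\le\|\mathbf E_{\lambda^{-z}}\|_1$ there.

On the line $\operatorname{Re}z=2$, expansion (25) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
|F(z)|&\le\sum_{j,k}\frac{\lambda^{-2j}}{j!}\sigma_k^2\,|\mathbf A_j^{\mathsf T}u_k|\,|\mathbf B_j^{\mathsf T}v_k|\\
&\le\Big(\sum_j\frac{\|\mathbf T^{\mathsf T}\mathbf A_j\|_2^2}{\lambda^{2j}j!}\Big)^{1/2}\Big(\sum_j\frac{\|\mathbf T\mathbf B_j\|_2^2}{\lambda^{2j}j!}\Big)^{1/2}=\sqrt{Z_2Z_1}.
\end{aligned}
$$

The last step holds because $\|\mathbf T\mathbf B_j\|_2^2=\mathbb E_1[1_{\mathcal G}(X)1_{\mathcal G}(X')\langle b,b'\rangle^j]$, and similarly for $\mathbf A_j$.

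Hirschman's theorem [17] states that a function that is analytic and bounded on this closed strip satisfies

$$\log|F(1)|\le\int_{-\infty}^\infty\frac{\log|F(\mathrm iy)|+\log|F(2+\mathrm iy)|}{4\cosh(\pi y/2)}\,dy.$$

The weight $1/(4\cosh(\pi y/2))$ has total mass $1/2$. Let $16\,d(\lambda)$ be the mass of the set $\{y:|\sin(y\log\lambda)|\ge1/2\}$. This mass is positive because $0<\lambda<1$. We bound $|F(\mathrm iy)|$ by (26) on this set and by $e^t$ elsewhere. The result is (10). ∎

## Appendix B: Proof of Lemma 2

We use the following case of reverse hypercontractivity [14, Corollary 1.11, with exponents $-1$ and $1/2$]. Let $P$ be a product pmf. Let $\mathsf N$ be the Markov operator that keeps each coordinate with probability $1/4$ and otherwise resamples it from its marginal. Then every set $\mathcal A$ satisfies

$$\mathbb E_P\big[1/\mathsf N1_{\mathcal A}\big]\le P(\mathcal A)^{-2}.\tag{27}$$

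Let $Y\sim P_X$, and let $L=\mathbb EP_X/Q$ be its likelihood ratio. Put

$$\mathcal A=\{L\le e^\xi\},\qquad\mathcal S=\{x:P_x(\mathcal A)\ge1/2\}.$$

The negative part of $\log L(Y)$ has mean at most one. Markov's inequality gives $\Pr(Y\notin\mathcal A)\le(D+1)/\xi$, and hence $\Pr(X\notin\mathcal S)\le2(D+1)/\xi$.

Let $\theta=1/(4\Lambda)$. Form $\tilde Y$ by keeping each $Y_i$ with probability $\theta$ and otherwise resampling it from $Q_i$. Let $\ell_x$ be the density of $\tilde Y$ with respect to $Q$ given $X=x$, and let

$$h_x(z)=\Pr(Y\in\mathcal A\,|\,\tilde Y=z,X=x).$$

Resampling preserves $Q$, and $L\le e^\xi$ on $\mathcal A$. So $\mathbb E[\ell_X(z)h_X(z)]\le e^\xi$ for all $z$. Define $\tilde L(z)=\mathbb E[1_{\mathcal S}(X)\ell_X(z)]$. The Cauchy–Schwarz inequality gives $\tilde L(z)^2\le e^\xi\,\mathbb E[1_{\mathcal S}(X)\ell_X(z)/h_X(z)]$, and therefore

$$\mathbb E_Q\tilde L^2\le e^\xi\max_{x\in\mathcal S}\mathbb E\big[1/h_x(\tilde Y)\,\big|\,X=x\big].\tag{28}$$

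Given $X=x$, the backward channel from $\tilde Y_i$ to $Y_i$ satisfies

$$\Pr(Y_i=y|\tilde Y_i=z)\ge\frac{1-\theta}{1-\theta+\theta\Lambda}P_{x,i}(y)\ge\frac34P_{x,i}(y).$$

It can thus be written as $\frac34P_{x,i}+\frac14\mathsf S_i$, where the Markov kernel $\mathsf S_i$ maps the law of $\tilde Y_i$ to $P_{x,i}$. So $h_x=(\bigotimes_i\mathsf S_i)\,\mathsf N1_{\mathcal A}$. By Jensen's inequality and (27), the expectation on the right of (28) is at most $P_x(\mathcal A)^{-2}\le4$.

Finally, the products $u_{\mathcal T}=\prod_{i\in\mathcal T}u_i$, over all sets $\mathcal T$ of coordinates, are orthogonal in $L^2(Q)$ and have norm at most one. Bessel's inequality gives

$$4e^\xi\ge\sum_{\mathc T}\Big(\mathbb E\Big[1_{\mathcal S}(X)\prod_{i\in\mathcal T}\theta m_i(X)\Big]\Big)^2=\mathbb E\Big[1_{\mathcal S}(X)1_{\mathcal S}(X')\prod_i\big(1+\theta^2m_i(X)m_i(X')\big)\Big].\qquad∎$$

## Appendix C: The Case $R=C_1+C_2$

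Here $nR\le H(X^n)+o(n)$ implies $I(X_1^n;X_2^n)=o(n)$. We use Dueck's wringing argument [19].

Fix $\delta>0$ and start with an empty set $\mathcal T$ of positions. Let $X_{\mathcal T}$ denote both inputs at these positions. While some $i$ has $I(X_{1i};X_{2i}|X_{\mathcal T})>\delta$, add $i$ to $\mathcal T$. By the chain rule, each step lowers $I(X_1^n;X_2^n|X_{\mathcal T})$ by more than $\delta$. The process therefore stops with $|\mathcal T|=o(n)$.

Let $U$ consist of $X_{\mathcal T}$ and a uniform time index. Conditioning on $X_{\mathcal T}$ changes the terms of (8) by $o(n)$. Single-letterization gives $I(X_1;X_2|U)\le\delta$ and, up to $o(1)$,

$$C_1\le I(X_1;Y|X_2U),\qquad C_2\le I(X_2;Y|X_1U),\qquad C_1+C_2\le I(X;Y|U).$$

Bound $|\mathcal U|$ by Carathéodory's theorem, and take limits as $n\to\infty$ and then $\delta\to0$. The three inequalities then hold with $X_1$ and $X_2$ independent given $U$. Hence $(C_1,C_2)$ lies in the capacity region of the MAC. ∎
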